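# Size and strength of linear relaxations for nearly hv-convex (0,1)-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dahl and Flatberg bound the number of neighboring ones in a (0,1)-matrix with given line sums in two ways: by a plain linear relaxation, and by variable splitting, which leads to a larger linear program. We ask what linear programs of intermediate size can achieve when the objective includes arbitrary weights on the entries and the constraints do not depend on these weights. For $n\times n$ matrices, the plain relaxation has $O(n^2)$ inequalities and is always within $2n$ of the splitting bound, while $O(n^3)$ inequalities give that bound exactly. We prove that every relaxation with $o(n^3)$ inequalities exceeds the splitting bound by at least $(2-o(1))n$ for some weights, provided the line sums are those of a real matrix with entries in $[\delta,1-\delta]$ for a fixed $\delta>0$. Both the exponent 3 and the constant 2 are best possible.

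*Keywords:* Discrete tomography; Variable splitting; Extended formulations

## 1. Introduction

Let $\mathfrak A(R,S)$ be the class of $n\times n$ (0,1)-matrices with row sum vector $R$ and column sum vector $S$, and assume that it is nonempty. A *line* is a row or a column. For a (0,1)-matrix $X$, let $f(X)$ count the pairs of ones that are adjacent in a line. Dahl and Flatberg [2] proposed to search for hv-convex, or nearly hv-convex, matrices by maximizing $f$. They also suggested a weighted version, in which prior knowledge enters through a real matrix $d$:

$$\max\{f(X)+d\cdot X : X\in\mathfrak A(R,S)\},\qquad d\cdot X=\sum_{i,j}d_{i,j}x_{i,j}. \tag{1}$$

Both of their relaxations apply to (1). The plain relaxation $RI$ allows $0\le x_{i,j}\le1$ and counts each pair $e$ of adjacent cells by a variable $y_e$ that is at most either entry. It has $O(n^2)$ inequalities, and we write $v^{RI}(d)$ for its value.

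The second relaxation comes from variable splitting [5]. Let $\mathcal B(N,b)$ be the set of (0,1)-vectors, or *words*, of length $N$ with $b$ ones. Splitting leaves one subproblem for each line,

$$\max\{f(x)+c\cdot x : x\in\mathcal B(N,b)\}, \tag{2}$$

where $c$ contains the Lagrange multipliers. By [2, Section 4], the best bound $v^{VSD}(d)$ obtained in this way is the value of a linear program, which may be stated as follows. Choose for each line a probability distribution on the words with the prescribed sum, so that the rows and the columns produce the same mean matrix $X$. Maximize $d\cdot X$ plus the sum over all lines of the expected value of $f$. A formulation with $O(n^4)$ inequalities is given in [2], where it is found too large for practical use.

This suggests a question: how much of the improvement from $v^{RI}$ to $v^{VSD}$ can a smaller linear program retain?

We use the model of Chan et al. [1], which includes the extended formulations of Yannakakis [13]. A *linear relaxation of size $m$* of (1) consists of

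- a polyhedron $Q$, in any dimension, given by $m$ inequalities and any number of equations,
- a point $q_X\in Q$ for each $X\in\mathfrak A(R,S)$,
- for each $d$, an affine function $\ell_d$ such that $\ell_d(q_X)=f(X)+d\cdot X$ for all $X\in\mathfrak A(R,S)$.

Its value is $v^Q(d)=\sup_Q\ell_d$. Thus $Q$ may depend on $R$ and $S$, but not on $d$. Linear relaxations of (2) are defined in the same way.

Call $(R,S)$ *$\delta$-interior* if some real matrix with entries in $[\delta,1-\delta]$ has these line sums. Constant line sums between $\delta n$ and $(1-\delta)n$ are an example. For such line sums and fixed $\delta>0$, we obtain the following answer.

| Relaxation | Size | $\sup_d\,(v^Q(d)-v^{VSD}(d))$ |
|---|---|---|
| $RI$ | $O(n^2)$ | at most $2n$ |
| any linear relaxation | $o(n^3)$ | at least $(2-o(1))n$ |
| a network formulation | $O(n^3)$ | $0$ |

So in the worst case a relaxation of subcubic size retains a vanishing part of the improvement. The same happens for the subproblem (2) when $b$ and $N-b$ are large. Additive error 1 is achieved with $O(N)$ inequalities and error 0 with $O(b(N-b))$, but every fixed error below 1 requires $\Omega(b(N-b))$.

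The closest earlier results are of two kinds. Tight or nearly tight lower bounds on *exact* formulations are known for the Birkhoff polytope and certain neighborly polytopes [4], for several low-dimensional polytopes [7] and, recently, for the spanning tree polytope [14]. Lower bounds that hold up to the error of a trivial relaxation are known for NP-hard constraint satisfaction problems [1,6], where the sizes involved are superpolynomial. We know of no earlier nontrivial lower bound for (2). A further difficulty is that sizes need not add up over the lines. Extension complexity is additive on Cartesian products when one factor is a pyramid [12], but not in general [8], and we need additivity up to a constant factor for approximate formulations.

Three ideas are borrowed. The use of signed combinations of feasible solutions follows the pseudo-expectations of [1]. Producing sets of integers without additive relations by a random dilation goes back to Erdős [3]. The analytic center comes from interior point methods [11].

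Section 2 proves the upper bounds. Section 3 constructs multipliers for (2), and Section 4 constructs signed solutions that do well against them. Section 5 passes from one line to many. The main theorems are in Section 6.

## 2. Upper bounds

The first bound is a standard translation of dynamic programming into a network flow [9].

**Proposition 2.1.** *Problem (2) has an exact linear relaxation of size at most $4(b+1)(N-b+1)$. Problem (1) has a linear relaxation of size at most $2n(n+2)^2$ whose value is $v^{VSD}(d)$ for every $d$.*

**Proof.** Take nodes $(i,j,a)$ with $0\le i\le b$, $0\le j\le N-b$ and $a\in\{0,1\}$. A node records the numbers of ones and zeros read so far, and the last symbol. Draw arcs from $(i,j,a)$ to $(i+1,j,1)$ and to $(i,j+1,0)$ whenever these nodes exist. Words correspond to paths from $(0,0,0)$ to a node $(b,N-b,a)$, and both $x$ and $f(x)$ are linear in the incidence vector of the path. The convex hull of these vectors is described by flow equations and one nonnegativity constraint for each arc.

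For (1), use one network for each line, and equate the two expressions for each entry of $X$. □

**Proposition 2.2.** *Every rational $x\in[0,1]^N$ with sum $b$ is the mean of a distribution on $\mathcal B(N,b)$ under which the expected value of $f$ is greater than $\sum_k\min\{x_k,x_{k+1}\}-1$. Hence the plain relaxation of (2) has error less than 1, and*

$$v^{RI}(d)<v^{VSD}(d)+2n\qquad\text{for every }d.$$

**Proof.** Let $q$ be a common denominator of the $x_k$. The incidence vectors of the sets $\{k:x_k\ge i/q\}$, $1\le i\le q$, have mean $x$, and their mean value of $f$ is $\sum_k\min\{x_k,x_{k+1}\}$.

If these words do not all have $b$ ones, choose $x'$ with more and $x''$ with fewer, and exchange their first $a$ entries. As $a$ increases, the numbers of ones change by at most one at a time. So for some $a$ one of the two new words has exactly $b$ ones. The total of $f$ changes by
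$$-(x'_a-x''_a)(x'_{a+1}-x''_{a+1})\ge-1.$$
After at most $q-1$ exchanges all the words lie in $\mathcal B(N,b)$.

The remaining statements follow by applying this to each line of an optimal vertex of the plain relaxation. □

## 3. Multipliers for a line

Extend a word by $x_0=x_{N+1}=0$. A position $a\in\{0,\dots,N\}$ is a *start* if $(x_a,x_{a+1})=(0,1)$, and an *end* if $(x_a,x_{a+1})=(1,0)$. If $x\in\mathcal B(N,b)$ has $l$ runs of ones, with starts $a_i$ and ends $e_i$, then

$$f(x)=b-l,\qquad \sum_{i=1}^l(e_i-a_i)=b.$$

A *price function* is a map $G:\{0,\dots,N\}\to[0,1]$. A start at $a$ has price $G(a)$, and an end at $a$ has price $1-G(a)$. Let $\Gamma_G(x)$ be the total price of the starts and ends of $x$. For the multipliers $c_k=G(k)-G(k-1)$ we get

$$f(x)+c\cdot x=b-\Gamma_G(x). \tag{3}$$

Call a pair $(A^-,A^+)$ of sets of integers *$L$-free* if there is no relation

$$\sum_{i=1}^l(e_i-a_i)=jb,\qquad a_i\in A^-,\quad e_i\in A^+,\quad 1\le l\le L,\quad 0\le j\le L. \tag{4}$$

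Repetitions are allowed. For such a pair, we can make the starts in $A^-$ and the ends in $A^+$ almost free, and still charge every word almost 1.

**Lemma 3.1.** *Let $b,q\ge1$ be integers, let $L=2(3q)^q+1$, and let $(A^-,A^+)$ be $L$-free. There is a price function $G$, with values in $\frac1{2q}\mathbb Z$, such that starts in $A^-$ and ends in $A^+$ have price $1/(2q)$, and*
$$\Gamma_G(x)\ge1-\frac1{2q}\qquad\text{for all }x\in\mathcal B(N,b).$$

**Proof.** Put $D=(A^+-A^-)\cup\{0,-b\}$ and $n_k=(3q)^k$. Writing $tD$ for the $t$-fold sumset, define increasing sequences of sets

$$A_k^+=A^++n_kD,\qquad A_k^-=A^--n_kD\qquad(1\le k\le q).$$

A common element of $A_q^+$ and $A_q^-$ would give a relation (4), so these two sets are disjoint. Set

- $G(a)=k/(2q)$ if $k$ is the least index with $a\in A_k^-$,
- $G(a)=1-k/(2q)$ if $k$ is the least index with $a\in A_k^+$,
- $G(a)=1/2$ at all other positions.

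Every price is at least $1/(2q)$, so we need only consider words with $l\le q$ runs. Set aside a start or end of highest price, and let $k/(2q)$ be the highest price among the others. If $k\ge q$, the total is at least 1. Otherwise all the other starts lie in $A_k^-$ and all the other ends in $A_k^+$.

Suppose that a start was set aside, and number the runs so that it is $a_1$. Then

$$a_1=e_1+\sum_{i=2}^l(e_i-a_i)-b\in A^++\bigl(n_k+(q-1)(2n_k+1)+1\bigr)D\subseteq A_{k+1}^+.$$

Its price is therefore at least $1-(k+1)/(2q)$, and the total is at least $1-1/(2q)$. If an end was set aside, the same calculation puts it in $A^-_{k+1}$ and gives the same bound. □

## 4. Signed solutions

We now choose $A^-$ and $A^+$ at random, so that they are usually $L$-free but still sample any given set of integers accurately. Let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathrm e(t)=\exp(2\pi it)$. The essential point in the next lemma is the fourth power in (b), where Chebyshev's inequality gives only a square.

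**Lemma 4.1.** *Given $\eta>0$ and an integer $L\ge1$, there are $h$, $C_0$ and a continuous function $\mu:\mathbb T^h\to[0,\infty)$ with integral 1 such that the following hold.*

*(a) If $U=\{\mu>0\}$, then the sumset $lU-lU$ has measure at most $\eta$ for $1\le l\le L$.*

*(b) If $\theta,\phi$ are independent and uniform on $\mathbb T^h$, and $w:\mathbb Z\to\mathbb R$ has finite support and $\|w\|_1\le1$, then*

$$\Pr\Bigl[\Bigl|\sum_a w_a\bigl(\mu(a\theta+\phi)-1\bigr)\Bigr|>\eta\Bigr]\le C_0\|w\|_2^4.$$

**Proof.** Put $\Delta=8L$. The tent function $\Delta(1-\Delta|t|)_+$ on $[-\frac12,\frac12]$ has integral 1. Its Fourier coefficients lie in $[0,1]$ and sum to $\Delta$, and the coefficient at $\xi\neq0$ is at most $\Delta^2/(\pi\xi)^2$. Let $K$ be the product of $h$ such functions, one in each coordinate, and let

$$\Xi=\{\xi\in\mathbb Z^h:0<\|\xi\|_\infty\le\Delta^{2h}\}.$$

The coefficients $\hat K(\xi)$ sum to $\Delta^h$. Those outside $\Xi\cup\{0\}$ sum to at most $h\Delta^{1-h}$, which is at most $\eta/3$ for large $h$.

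Since $|\Xi|=\exp(O(h^2))$, Hoeffding's inequality and a union bound show that, for large $h$, there are points $z_1,\dots,z_{h^3}\in\mathbb T^h$ with

$$\Bigl|h^{-3}\sum_i\mathrm e(\xi\cdot z_i)\Bigr|\le\frac{\eta}{3\Delta}\qquad\text{for all }\xi\in\Xi.$$

Define $\mu(t)=h^{-3}\sum_iK(t-z_i)$. The set $lU-lU$ is covered by $h^{6l}$ cubes of side $4l/\Delta\le1/2$. Its measure is at most $h^{6L}2^{-h}$, which gives (a) for large $h$.

For (b), put $\hat w(t)=\sum_aw_a\mathrm e(at)$, so that $|\hat w|\le1$. The sum to be estimated equals

$$\sum_{\xi\ne0}\hat\mu(\xi)\,\mathrm e(\xi\cdot\phi)\,\hat w(\xi\cdot\theta).$$

Call $\xi\in\Xi$ *large* if $|\hat w(\xi\cdot\theta)|>\rho$, where $\rho=\eta/(3\Delta^h)$. By Parseval's identity this has probability at most $\rho^{-2}\|w\|_2^2$. If $\xi$ and $\xi'$ are linearly independent, then $\xi\cdot\theta$ and $\xi'\cdot\theta$ are independent. Hence, except with probability $|\Xi|^2\rho^{-4}\|w\|_2^4$, all large $\xi$ lie on one line through the origin.

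Some coordinate is injective on that line, so $\hat K$ sums to at most $\Delta$ along it. By the choice of the $z_i$, the large $\xi$ then contribute at most $\eta/3$. The other members of $\Xi$ contribute at most $\rho\Delta^h=\eta/3$, and the remaining frequencies at most $\eta/3$. □

Let $N\ge30$, $2\le b\le N/2$ and $H=\lfloor N/5\rfloor$. Let $V\subseteq\mathcal B(N,b)$ consist of the words with two runs whose starts and ends, from left to right, are

$$Z_1=u,\qquad Z_2=u+l,\qquad Z_3=u'-b+l,\qquad Z_4=u',$$

where $1\le u\le H$, $1\le l<b$ and $N-H\le u'<N$. Write $P$ for the uniform measure on $V$ and $\langle\cdot\rangle$ for the average over $V$. For $i\ne i'$ we have

$$P(Z_i=a)\le\frac6N,\qquad P(Z_i=a,\ Z_{i'}=a')\le\beta:=\frac{18}{Nb}. \tag{5}$$

Indeed, for given $l$, each $Z_i$ determines $u$ or $u'$, and two of them from different runs determine both. Two from the same run determine $l$ and one of $u,u'$.

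The symbols $\mathbb E$ and $\Pr$ refer to the random construction below, and $t_-=\max\{-t,0\}$.

**Proposition 4.2.** *For every $0<\varepsilon<1$ there are $C\ge1$ and $b_0$ with the following property. If $b_0\le b\le N/2$, there is a random pair $(G,W)$, where $W:V\to\mathbb R$ and $G$ ranges over finitely many price functions with $\Gamma_G\ge1-\varepsilon$ on $\mathcal B(N,b)$, such that*

*(i) $\langle W\rangle=1$, $|W|\le C$, and $\mathbb E\,W(v)=1$ for each $v\in V$;*

*(ii) $\mathbb E\,\langle(W-1)t\rangle^2\le (C/N)\langle t^2\rangle$ for each $t:V\to\mathbb R$;*

*(iii) $\mathbb E\,\langle W1_T\rangle_-\le C/(Nb)$ for each $T\subseteq V$;*

*(iv) $\mathbb E\,\langle W\Gamma_G\rangle\le\varepsilon$.*

Thus $W$ is a signed distribution on words whose price is almost 0, although every word costs almost 1. By (iii), no single test sees much of its negativity.

**Proof.** Take $q=\lceil8/\varepsilon\rceil$, $L$ as in Lemma 3.1, $\eta=\varepsilon/(100L^2)$, and $\mu$ from Lemma 4.1. Implied constants depend only on $\varepsilon$. Choose $\theta,\phi^-,\phi^+$ independently and uniformly in $\mathbb T^h$, and put

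$$\mu^\pm(a)=\mu(a\theta+\phi^\pm),\qquad A^\pm=\{a\in\mathbb Z:\mu^\pm(a)>0\}.$$

A relation (4) forces the uniformly distributed point $jb\theta+l(\phi^+-\phi^-)$ into $lU-lU$. Hence $(A^-,A^+)$ is $L$-free except with probability $L(L+1)\eta$. If it is $L$-free, take $G$ from Lemma 3.1. Otherwise take $G=1/2$, so that $\Gamma_G$ counts the runs.

Let $\mu_1=\mu_3=\mu^-$ and $\mu_2=\mu_4=\mu^+$, put $M_i=\mu_i(Z_i)$, and define

$$W=1+(1-10\eta)\sum_{i=1}^4\bigl(M_i-\langle M_i\rangle\bigr).$$

Property (i) is immediate. For either sign the points $a\theta+\phi^\pm$, $a\in\mathbb Z$, are uniform and pairwise independent, so

$$\mathbb E\Bigl(\sum_aw_a(\mu_i(a)-1)\Bigr)^2=O(\|w\|_2^2). \tag{6}$$

*Proof of (ii).* We have $\langle(M_i-\langle M_i\rangle)t\rangle=\sum_aw_a(\mu_i(a)-1)$, where $w_a=\langle(t-\langle t\rangle)1_{Z_i=a}\rangle$. By (5) and the Cauchy–Schwarz inequality, $\|w\|_2^2\le(6/N)\langle t^2\rangle$. Now apply (6).

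*Proof of (iii).* Let $\alpha=P(T)>0$, $p_{i,a}=P(Z_i=a\mid T)$ and $\lambda=\sqrt{\beta/(\eta\alpha)}$. Call $(i,a)$ *heavy* if $p_{i,a}\ge\lambda$, and *light* otherwise. Let $\pi$ be the sum of $p_{i,a}$ over the heavy pairs. There are at most $\pi/\lambda$ such pairs.

Conditionally on $T$, the number of indices $i$ for which $(i,Z_i)$ is heavy has mean $\pi$. Bounding its second moment by (5), we get

$$\pi^2\le\pi+(\pi/\lambda)^2\beta/\alpha=\pi+\eta\pi^2.$$

Hence $\pi\le1+2\eta$.

For each $i$, the vector of light $p_{i,a}$ has squared Euclidean norm at most $\lambda$. Apply Lemma 4.1(b) to this vector, and to the distribution of $Z_i$. Except with probability $O(\lambda^2+N^{-2})=O(\beta/\alpha)$, we have for all $i$

$$\sum_{a:\,(i,a)\text{ light}}p_{i,a}(\mu_i(a)-1)\ge-\eta,\qquad\langle M_i\rangle\le1+\eta.$$

Since $\mu_i\ge0$, it follows in this case that

$$\frac{\langle W1_T\rangle}{\alpha}\ge1-(1-10\eta)(\pi+8\eta)\ge1-(1-10\eta)(1+10\eta)\ge0.$$

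In the exceptional case $\langle W1_T\rangle_-=O(\alpha)$. The expectation is therefore $O(\beta)$.

*Proof of (iv).* The conditional average of $W$ given $Z_i$ is $(1-10\eta)(M_i+E_i)+10\eta$, where

$$E_i=\sum_{i'\ne i}\langle M_{i'}-1\mid Z_i\rangle-\sum_{i'=1}^4\langle M_{i'}-1\rangle.$$

For $i'\neq i$, (5) gives

$$\sum_aP(Z_i=a)\sum_{a'}P(Z_{i'}=a'\mid Z_i=a)^2\le(N+1)\beta.$$

Together with (6), this shows that $\mathbb E\langle|E_i|\rangle=O(b^{-1/2})$.

On $V$, the function $\Gamma_G$ is a sum of four prices in $[0,1]$, the $i$th depending only on $Z_i$. In the $L$-free case the $i$th price equals $1/(2q)$ wherever $M_i>0$, so

$$\langle W\Gamma_G\rangle\le\sum_{i=1}^4\Bigl(\frac{\langle M_i\rangle}{2q}+\langle|E_i|\rangle+10\eta\Bigr).$$

In the other case $\langle W\Gamma_G\rangle=2$. Consequently

$$\mathbb E\langle W\Gamma_G\rangle\le\frac2q+40\eta+2L(L+1)\eta+O(b^{-1/2}),$$

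which is at most $\varepsilon$ when $b_0$ is large. □

## 5. Combining the lines

By (iii), an inequality violated by $W$ can be repaired by adding a true solution with expected weight $O(1/(Nb))$. This is enough for one line. For $p$ lines we must handle $p$ times as many inequalities. We use a logarithmic barrier to ensure that only few of them need repair when one line is changed.

For $t>0$ let $\omega(t)=t-1-\log t$. This function is convex and nonnegative. For a positive vector $t$, put $\Omega(t)=\sum_j\omega(t_j)$. Let $\mathbf 1$ be the all-ones vector. Note that the constants in the next lemma do not depend on $m$.

**Lemma 5.1.** *Given $C\ge1$ and $0<\eta<1$, there are $\zeta\in(0,\eta]$ and $\kappa>0$ with the following property. Let $W$ satisfy (i)–(iii) of Proposition 4.2, with $N\ge1/\kappa$. Let $t:V\to\mathbb R^m_{>0}$ satisfy $\Omega(t(v))\le M:=\kappa Nb$ for all $v$. Then, on an event $\mathcal E$ of probability at least $1-\eta$, one can choose $u\in\operatorname{conv}(\{\mathbf 1\}\cup t(V))$ so that*

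$$\hat t=(1-\zeta)\langle Wt\rangle+\zeta u$$

*is positive, and*

$$\mathbb E\bigl[1_{\mathcal E}\,\Omega(\hat t)\bigr]\le\langle\Omega(t)\rangle+\eta M.$$

**Proof.** We choose $B\ge2$ large, then $\tau$ small, then $\zeta\le\eta/4$ small, and finally $\kappa$ small. All four depend only on $C$ and $\eta$.

Put $\omega_j=\langle\omega(t_j)\rangle$, so that $\sum_j\omega_j\le M$. Split $t_j$ into $t_j'=\min\{t_j,B\}$ and $t_j''=(t_j-B)_+$. Since $\omega'\ge1/2$ on $[2,\infty)$ and $\omega''\ge B^{-2}$ on $(0,B]$, we have

$$t_j''\le(t_j-2)_+\le2\omega(t_j),\qquad (t_j'-1)^2\le2B^2\omega(t_j),\qquad \omega(t'_j)\le\omega(t_j). \tag{7}$$

Let $w_j=\langle Wt_j\rangle$, $a_j=\langle t_j'\rangle$, and $\Delta_j=\langle Wt_j'\rangle-a_j=\langle(W-1)(t_j'-1)\rangle$. By (ii) and (7),

$$\mathbb E\Delta_j^2\le2CB^2\kappa\,\omega_j. \tag{8}$$

Call $j$ *active* if $\omega_j>\tau$. There are at most $M/\tau$ active indices. For each of them, let $v_j$ maximize $t_j$, and put

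$$\nu_j=\frac1{t_j(v_j)}\int_0^\infty\langle W1_{t_j>z}\rangle_-\,dz.$$

By (iii), $\mathbb E\nu_j\le C/(Nb)$. Let $\mathcal E$ be the event that $\sum\nu_j\le\zeta/2$. By Markov's inequality it fails with probability at most $2C\kappa/(\tau\zeta)\le\eta$. On $\mathcal E$ define

$$u=\sum_{j\text{ active}}\frac{\nu_j}\zeta\,t(v_j)+\Bigl(1-\sum_{j\text{ active}}\frac{\nu_j}\zeta\Bigr)\mathbf 1.$$

We claim that, for every $j$, $\hat t_j>0$ on $\mathcal E$ and

$$\mathbb E\bigl[1_{\mathcal E}\bigl(\omega(\hat t_j)-2\zeta\omega(u_j)\bigr)\bigr]\le(1+\eta/2)\,\omega_j. \tag{9}$$

Since $\Omega(u)\le M$ by convexity, summing (9) over $j$ proves the lemma.

*Inactive indices.* By (7), $\langle|t_j-1|\rangle\le B\sqrt{2\tau}+2\tau$. For small $\tau$, both $w_j$ and its expectation $\langle t_j\rangle$ are therefore at least $1/2$. In particular $\hat t_j>0$. Since $w_j=a_j+\Delta_j+\langle Wt_j''\rangle$ and $|\langle Wt_j''\rangle|\le2C\omega_j$, (8) gives

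$$\operatorname{Var}w_j\le(4CB^2\kappa+8C^2\tau)\,\omega_j.$$

Using $\omega''\le4$ on $[1/2,\infty)$, and then Jensen's inequality, we obtain

$$\mathbb E\,\omega(w_j)\le\omega(\langle t_j\rangle)+2\operatorname{Var}w_j\le(1+\eta/2)\,\omega_j.$$

Now (9) follows from $\omega(\hat t_j)\le\omega(w_j)+\zeta\omega(u_j)$.

*Active indices.* The definition of $\nu_j$ gives

$$w_j+\nu_jt_j(v_j)=\int_0^\infty\langle W1_{t_j>z}\rangle_+\,dz\ge\langle Wt_j'\rangle_+.$$

On $\mathcal E$ we also have $\zeta u_j\ge\nu_jt_j(v_j)+\zeta/2$, and so

$$\hat t_j\ge l_j:=(1-\zeta)(a_j+\Delta_j)_++\zeta/2>0.$$

As $u_j\le2+2\omega(u_j)$, it follows that

$$\omega(\hat t_j)-2\zeta\omega(u_j)\le Y_j:=(1-\zeta)w_j+2\zeta-1-\log l_j.$$

The variable $Y_j$ is also defined outside $\mathcal E$. It always satisfies $Y_j\ge-3CB(1+\omega_j)$, because $|w_j|\le C(2+2\omega_j)$ and $l_j\le CB+1$.

As a function of $\Delta_j$, $\log l_j$ is Lipschitz with constant $2/\zeta$. Its value at $\Delta_j=0$ is at least $\log a_j-2\zeta$. Moreover $\log t_j\le\log t_j'+t_j''/B$, so Jensen's inequality and (7) give $\log a_j\ge\langle\log t_j\rangle-2\omega_j/B$. Combining these facts with (8) and $\mathbb Ew_j=\langle t_j\rangle$, we find

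$$\mathbb E[1_{\mathcal E}Y_j]\le\omega_j+\frac{2\omega_j}B+4\zeta+\frac{2B}\zeta\sqrt{2C\kappa\omega_j}+3CB(1+\omega_j)\frac{2C\kappa}{\tau\zeta}.$$

Since $\omega_j>\tau$, our order of choices makes each of the last four terms at most $\eta\omega_j/8$. This proves (9). □

We now apply the lemma to one line at a time.

**Proposition 5.2.** *For every $0<\varepsilon<1$ there are $\gamma>0$ and $b_0$ with the following property. Let $b_0\le b\le N/2$ and $p\ge1$, and let $t_1,\dots,t_m$ be nonnegative functions on $V^p$, where $m\le\gamma pNb$. Then there are price functions $G_1,\dots,G_p$, each with $\Gamma_{G_k}\ge1-\varepsilon$ on $\mathcal B(N,b)$, and a function $\sigma:V^p\to\mathbb R$ such that*

$$\sum_v\sigma(v)=1,\qquad\sum_v\sigma(v)t_j(v)\ge0\quad(1\le j\le m),\qquad\sum_v\sigma(v)\sum_{k=1}^p\Gamma_{G_k}(v_k)\le7\varepsilon p.$$

**Proof.** Take $C$ from Proposition 4.2, put $\eta=\varepsilon/(20C)$, and take $\zeta,\kappa$ from Lemma 5.1. Set

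$$\Lambda=\frac{\kappa Nb}{4C},\qquad\gamma=\frac{\varepsilon\kappa}{8C\log(1/\varepsilon)}.$$

Add to the functions $t_j$ the indicators of all events $Z_i(v_k)=a$. Add one further nonnegative function that makes the sum of all the functions constant, and discard those that vanish identically. For large $b_0$ we have $N\ge1/\kappa$, and the resulting number of functions is $m'\le2\gamma pNb$.

Let $t(v)\in\mathbb R^{m'}$ be the vector of their values, and let $\mathcal P$ be the set of positive vectors in the affine hull of $t(V^p)$. This set is nonempty and bounded. For $z\in\mathcal P$, the indicator coordinates belonging to the index $k$ form four probability distributions, which we denote together by $\pi_k(z)$. Hence each price function $G$ defines a linear function $\Gamma_G^k$ of $\pi_k(z)$ with

$$\Gamma_G^k(t(v))=\Gamma_G(v_k),\qquad 0\le\Gamma_G^k\le4\ \text{ on }\mathcal P.$$

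It suffices to find $z\in\mathcal P$, and price functions $G_k$ among those of Proposition 4.2, with $\sum_k\Gamma^k_{G_k}(z)\le7\varepsilon p$. Writing $z$ as an affine combination of the $t(v)$ then gives $\sigma$.

Let $o$ be the analytic center of $\mathcal P$, that is, the maximizer of $\sum_j\log z_j$. Then

$$\Phi(z):=\frac1\Lambda\sum_j\log\frac{z_j}{o_j}\le0\qquad(z\in\mathcal P).$$

Say that $z$ is *pinned at $v_k$* if $\pi_k(z)=\pi_k((1-\varepsilon)t(v)+\varepsilon o)$. The right-hand side depends only on the component $v_k$ of $v$. For $0\le k\le p$ define

$$\Psi_k=\max\Bigl\{\Phi(z)-\sum_{i\le k}\Gamma^i_{G_i}(z):z\in\mathcal P\text{ is pinned at }v_{k+1},\dots,v_p\Bigr\}.$$

This is a function of $G_1,\dots,G_k$ and $v_{k+1},\dots,v_p$. The maximum exists because $\Phi$ tends to $-\infty$ when a coordinate tends to 0. The point $(1-\varepsilon)t(v)+\varepsilon o$ shows that

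$$\Psi_0\ge-(m'/\Lambda)\log(1/\varepsilon)\ge-\varepsilon p.$$

Draw $G_k$ as in Proposition 4.2. We claim that, with all other arguments fixed,

$$\mathbb E\,\Psi_k\ge\langle\Psi_{k-1}\rangle-6\varepsilon, \tag{10}$$

where the average on the right is over $v_k$. Applying (10) for $k=1,\dots,p$, with independent choices, gives price functions with $\Psi_p\ge-7\varepsilon p$. Since $\Phi\le0$, this proves the proposition.

To prove (10), let $\mathcal P'$ be the set of points of $\mathcal P$ pinned at $v_{k+1},\dots,v_p$. Let $z^*$ maximize $F=\Phi-\sum_{i<k}\Gamma^i_{G_i}$ on $\mathcal P'$, and rescale the coordinates so that $z^*=\mathbf 1$. The set $\mathcal P'$ is open in its affine hull, so the derivative of $F$ along that hull vanishes at $\mathbf 1$. Therefore

$$F(z)=F(\mathbf 1)-\Omega(z)/\Lambda\qquad(z\in\mathcal P').$$

For $v\in V$, let $y(v)\in\mathcal P'$ attain $\Psi_{k-1}$ when $v_k=v$. Write $\Gamma=\Gamma^k_{G_k}$. We need a random point $z\in\mathcal P'$ such that

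$$\mathbb E\bigl[\Gamma(z)+\Omega(z)/\Lambda\bigr]\le\langle\Omega(y)\rangle/\Lambda+6\varepsilon. \tag{11}$$

Let $W$ be the function that accompanies $G_k$. Since $y(v)$ is pinned at $v$, property (iv) gives $\mathbb E\langle W\Gamma(y)\rangle\le5\varepsilon$.

Put $\tilde y(v)=\mathbf 1$ if $\Omega(y(v))>4C\Lambda$, and $\tilde y(v)=y(v)$ otherwise. Each replacement lowers $\Omega/\Lambda$ by more than $4C$ and changes $W\Gamma$ by at most $4C$. Thus

$$\mathbb E\langle W\Gamma(\tilde y)\rangle+\langle\Omega(\tilde y)\rangle/\Lambda\le\langle\Omega(y)\rangle/\Lambda+5\varepsilon. \tag{12}$$

Apply Lemma 5.1 to $\tilde y$, noting that $M=4C\Lambda$. On $\mathcal E$, let $z$ be the point it provides. This point is positive and is an affine combination of points of $\mathcal P'$, so it lies in $\mathcal P'$. Outside $\mathcal E$, let $z=\mathbf 1$. Then

$$\mathbb E\,\Omega(z)/\Lambda\le\langle\Omega(\tilde y)\rangle/\Lambda+4C\eta.$$

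Also, $\Gamma(z)-\langle W\Gamma(\tilde y)\rangle$ is at most $8C\zeta$ on $\mathcal E$ and at most $8C$ outside it, so its expectation is at most $16C\eta$. Since $20C\eta=\varepsilon$, (12) implies (11). □

## 6. Lower bounds

We begin with the subproblem. By Propositions 2.1 and 2.2, neither the order of the size nor the constant 1 in the following theorem can be increased.

**Theorem 6.1.** *For every $0<\varepsilon<1$ there are $\gamma>0$ and $b_0$ with the following property. If $b_0\le b\le N-b_0$, and $Q$ is a linear relaxation of (2) of size at most $\gamma b(N-b)$, then for some $c\in[-2,2]^N$,*

$$v^Q(c)\ge\max_{x\in\mathcal B(N,b)}\bigl(f(x)+c\cdot x\bigr)+1-\varepsilon.$$

**Proof.** Suppose first that $b\le N/2$. Apply Proposition 5.2 with $p=1$ and with $\varepsilon/8$ in place of $\varepsilon$, where $t_j(v)$ is the slack of the $j$th inequality of $Q$ at $q_v$. Then $\sum_v\sigma(v)q_v\in Q$. Let $c\in[-1,1]^N$ be the multipliers of $G_1$. By (3), this point has value at least $b-7\varepsilon/8$, while every word has value at most $b-1+\varepsilon/8$.

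The case $b>N/2$ follows by complementing the words, since

$$f(\mathbf 1-x)=f(x)+N-1-2\sum_kx_k+x_1+x_N. \tag{13}$$

□

To treat the matrix problem, we place a word of $V$ in almost every line. The next lemma supplies the remaining entries.

**Lemma 6.2.** *Let $(R,S)$ be $\delta$-interior. Every assignment of zeros and ones to a set of cells with at most $\delta n/2$ cells in each line extends to a matrix in $\mathfrak A(R,S)$.*

**Proof.** Let $X^0$ have line sums $R,S$ and entries in $[\delta,1-\delta]$. Give the free cells bounds $l_{i,j}=0$ and $u_{i,j}=1$, and let both bounds equal the assigned value in the other cells. By Hoffman's circulation theorem and flow integrality [10], an extension exists if, for all sets $I$ of rows and $J$ of columns,

$$\sum_{I\times J^c}(u_{i,j}-x^0_{i,j})+\sum_{I^c\times J}(x^0_{i,j}-l_{i,j})\ge0.$$

A free cell contributes at least $\delta$, and an assigned cell at least $\delta-1$. Put $k=|I|+|J|$. If $k\le n$, the sums contain $nk-2|I||J|\ge nk/2$ cells, of which at most $\delta nk/2$ are assigned. So the inequality holds. If $k>n$, count in the same way using $I^c$ and $J^c$. □

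**Theorem 6.3.** *For all $0<\delta\le1/2$ and $\varepsilon>0$ there are $\gamma>0$ and $n_0$ with the following property. If $n\ge n_0$, the line sums $(R,S)$ are $\delta$-interior, and $Q$ is a linear relaxation of (1) of size at most $\gamma n^3$, then for some weight matrix $d$,*

$$v^Q(d)\ge v^{VSD}(d)+(2-\varepsilon)n.$$

**Proof.** It is enough to prove the bound with $20\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/10$. Put

$$g=\lceil2/\delta\rceil,\qquad N=\lfloor\varepsilon n/g\rfloor,\qquad b=\lfloor N/2\rfloor,\qquad w=gN.$$

*The matrices.* In each row $i>w$, mark the *segment* in columns $lN+1,\dots,(l+1)N$, where $0\le l<g$ and $l\equiv i\pmod g$. Pair up segments that occupy the same columns, and unmark the at most $g$ segments left over. Mark and pair the transposed segments in the columns $j>w$. For large $n$, the total number of pairs is

$$p\ge n-w-g\ge(1-2\varepsilon)n.$$

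No two cells of different segments are adjacent. A line that contains a whole segment has no other marked cells. Every line has at most $n/g\le\delta n/2$ marked cells.

Given $v\in V^p$, write $v_k$ in the first segment of pair $k$, and $\mathbf 1-v_k$ in the second. The contribution of the marked cells to each line sum does not depend on $v$. By Lemma 6.2, one fixed filling of the unmarked cells, the *background*, therefore gives a matrix $X(v)\in\mathfrak A(R,S)$ for every $v$.

Since $pNb$ is at least a positive constant times $n^3$, Proposition 5.2 applies, for small $\gamma$, to the slacks of $Q$ at the points $q_{X(v)}$. We obtain price functions $G_1,\dots,G_p$ and a point $\sum_v\sigma(v)q_{X(v)}\in Q$.

*The weights.* For a segment $T$ in pair $k$, let $c^T$ be the multipliers of $G_k$. For a matrix $X$, let $x^T$ be its vector of entries in $T$, complemented if $T$ is the second segment of its pair.

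Consider a (0,1)-filling of one line that agrees with the background. Its number of neighboring ones is an affine function of its entries, plus $f(x^T)$ if the line contains a whole segment $T$. This follows from (13) and the fact that different segments do not touch. Let $a(X)$ be the sum of these affine functions over all lines.

Let $D(X)$ be the $\ell_1$-distance from $X$ to the background on the unmarked cells. This is an affine function on $[0,1]^{n\times n}$. For $K>0$, define $d$ and a constant $d_0$ by

$$d\cdot X+d_0=-a(X)+\sum_T(c^T\cdot x^T-b)-K\,D(X).$$

*The two values.* By (3),

$$f(X(v))+d\cdot X(v)+d_0=-2\sum_k\Gamma_{G_k}(v_k).$$

Evaluating $\ell_d$ at the point of $Q$ found above, we get, for every $K$,

$$v^Q(d)+d_0\ge-14\varepsilon p.$$

The feasible region of the splitting program is a polytope, and $D=0$ defines a nonempty face of it. So for large $K$ the program has an optimal solution with $D(X)=0$. In such a solution, every word used in every line agrees with the background. In a line containing a segment $T$, the line sum then forces $x^T\in\mathcal B(N,b)$ for each word used. The price of $x^T$ is thus at least $1-\varepsilon$. Summing over the $2p$ segments and using (3) gives

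$$v^{VSD}(d)+d_0\le-2p(1-\varepsilon).$$

Hence $v^Q(d)-v^{VSD}(d)\ge2p(1-8\varepsilon)\ge(2-20\varepsilon)n$. □

**Remark.** The relaxation $Q$ is only required to represent the matrices of $\mathfrak A(R,S)$. It need not contain the feasible points of the splitting program, and its inequalities may couple the lines in any way. Some assumption on the line sums is necessary: if $\mathfrak A(R,S)$ has a single member, there is an exact relaxation without inequalities.

## 7. Conclusions

For $\delta$-interior line sums with $\delta$ fixed, the two bounds of Dahl and Flatberg mark the ends of a range in which additional inequalities give essentially no worst-case gain. The plain relaxation comes within $2n$ of variable splitting. Reducing this to $(2-\varepsilon)n$ for all weights takes order $n^3$ inequalities, and that order is enough to reproduce the splitting bound exactly. This gives some theoretical support for their choice of a subgradient method over an explicit linear program.

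The results are asymptotic, and the constants $\gamma$ produced by the proof are very small. They concern relaxations that must serve all weights $d$, and give no lower bound for the single objective $d=0$. We leave open whether semidefinite relaxations of subcubic size can improve on the constant 2.
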